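# Worst-Case Densification: Deterministic History-Independent Hashing with $O(\log\frac1\varepsilon+\log\log D)$ Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Densified one permutation hashing writes the elements of a set $S\subseteq\{1,\dots,D\}$ into $k$ bins, so that the table depends only on $S$ and similar sets agree in most bins. Several bins may receive the same element, and the agreement holds only on average over the permutation. Removing both defects is the deterministic version of history-independent storage allocation. The best published bound that we know of changes $O(\log k\log D)$ bins when one element is added.

We show that an $\varepsilon$ fraction of spare bins reduces this to $O(\log\frac1\varepsilon+\log\log D)$, for every set and every update. The same bound holds for filling all $k$ bins with distinct elements when there is an $\varepsilon$ fraction of spare elements. For constant $\varepsilon$ and $D=k^{O(1)}$, the bound improves from $O(\log^2k)$ to $O(\log\log k)$. For $1/k\le\varepsilon\le1/\log D$ and $D\ge4k$, it is optimal even among randomized schemes.

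## 1 Introduction

A sparse binary vector can be identified with a set $S\subseteq[D]=\{1,\dots,D\}$, and two sets are commonly compared by their resemblance

$$R=\frac{|S_1\cap S_2|}{|S_1\cup S_2|}.$$

Minwise hashing [5] represents each set by $k$ of its elements. These samples are *aligned*: each set is processed on its own, yet similar sets have the same element in most positions. Alignment is what allows the samples to serve as hash keys or as features.

One permutation hashing [11] obtains the samples from $k$ bins of a single permutation. Densification [15, 16, 14] then fills the empty bins by borrowing from the others. Shrivastava and Li [16] traced excess variance to the event that two empty bins borrow the same element, and they reduced its probability. Later sketches [6, 7] have better concentration or variance. All of these methods can repeat elements. Their guarantees also concern sets chosen independently of the hash functions.

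We ask how well samples can be aligned if no element may be repeated and the guarantee must hold for all sets at once. When $|S|=k$, this is the memoryless worker-task assignment problem [17, 18]. Berger, Kuszmaul, Polak, Tidor and Wein [3] gave a deterministic rule, valid for all $|S|\le k$, under which one update changes $O(\log k\log D)$ bins. They used it to densify sparse vectors into Hamming space. They also showed that all $k$ bins must sometimes change when $D$ is large enough in terms of $k$.

When $|S|\le(1-\varepsilon)k$, the problem is called strongly history-independent storage allocation. Randomized rules achieve $O(\log\frac1\varepsilon)$ expected changes [3, 9]. Kuszmaul [9] proved a nearly matching lower bound, and Li, Liang, Yu and Zhou [12, Section 9.2] made it tight. Thus a half-empty randomized table needs only $O(1)$ expected changes. We know of no published deterministic bound that improves on [3] by using spare bins.

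**Our Contributions:** We show that the optimal randomized bound can be achieved deterministically and in the worst case, up to an additive $O(\log\log D)$.

**Theorem 1.** *Let $D\ge4$, $1\le k\le D$ and $0<\varepsilon\le1/2$. There are deterministic rules, depending only on the current set $S\subseteq[D]$, with the following properties.*

*(a) The first rule stores every $S$ with $|S|\le(1-\varepsilon)k$ in $k$ bins, each element in a bin of its own.*

*(b) The second rule fills all $k$ bins with distinct elements of $S$, for every $S$ with $|S|\ge(1+\varepsilon)k$.*

*For either rule, if $S$ and $S\cup\{y\}$ are both in its domain, their tables differ in $O(\log\frac1\varepsilon+\log\log D)$ bins.*

- The main new tool is a memoryless way to share cells of polylogarithmic capacity. A unit change in demand may pass through polylogarithmically many cells, but it changes the allocation in at most one of them (Section 5.2).
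- Part (b) is a densification in which no two empty bins ever borrow from the same bin. The two parts together give $k$ hash values that approximate $1-R$ within a factor $O(\log\log D)$ for all pairs of nonempty sets of size at most $k/2$ (Section 7.1).
- Both parts are optimal when $1/k\le\varepsilon\le1/\log D$ and $D\ge4k$ (Section 7.3).

Our bounds count changed bins, and we make no claim about running time. As in the main theorem of [3], the fixed hash functions come from the probabilistic method.

## 2 Background

### 2.1 One Permutation Hashing and Densification

One permutation hashing splits the universe into bins and keeps the least element of $S$ in each bin. The rotation scheme [15] fills an empty bin from the next non-empty bin on its right. The scheme of [16] chooses the direction by a random bit. With $u\ge2$ non-empty bins, this lowers the probability that two empty bins borrow from the same bin from $2/(u+1)$ to $1.5/(u+1)$.

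### 2.2 Renamings and Their Cost

Logarithms are in base 2, $\ell=\lceil\log D\rceil$, and $z^+=\max(z,0)$. All implicit constants are absolute.

A *renaming* $\varphi$ for sets of size at most $n$ assigns to each such set $S$ an injection $\varphi_S$ from $S$ into a fixed set of names. It has *cost* $c$ if adding an element $y$ changes the names of at most $c$ elements, counting $y$. The same bound then applies to deletions. It is *monotone* if $\varphi_S(S)\subseteq\varphi_{S'}(S')$ whenever $S\subseteq S'$. In that case an insertion adds exactly one name to the image, although several elements may trade names.

We combine renamings in two ways, following the composition argument of [3].

- **In parallel.** Partition the universe into fixed parts and apply a renaming to each part, with disjoint ranges. The cost is at most the maximum of the costs.
- **In series.** Apply a monotone renaming $\varphi$, and then apply a renaming $\psi$ to the set $\varphi_S(S)$. One insertion into $S$ causes one insertion for $\psi$, so the cost is at most the sum of the costs.

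In both cases the result is monotone if all its components are.

There are two basic monotone renamings, each of cost 2. The first is a round of one permutation hashing: the least element of each bin takes the name of the bin, and the others keep their names. The second is a comparator on two positions: a lone element goes to the first position, and two elements stay where they are.

Ajtai, Komlós and Szemerédi [1] constructed comparator networks of depth $O(\log N)$ that sort $N$ inputs. We apply such a network to the indicator vector of a set. This gives a monotone renaming of cost $O(\log N)$ that maps every $S\subseteq[N]$ onto $[|S|]$. We call it *compaction*.

## 3 Cost Analysis of Repeated Hashing and Sorting

We first record what these two operations achieve. In the next three lemmas, $1\le n\le D$ and $0<\eta\le1/2$, and the renamings act on subsets of $[D]$ of size at most $n$. All lemmas are proved in the Appendix.

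**Lemma 1.** *There is a monotone renaming of cost $O(\log(\ell/\eta))$ with at most $n(\ell/\eta)^{O(1)}$ main names and at most $D(\ell/\eta)^{O(1)}$ overflow names. At most $\eta n$ elements receive overflow names.*

**Lemma 2.** *There is a monotone renaming of cost $O(\log n+\log\ell)$ that maps every $S$ onto $[|S|]$.*

**Lemma 3.** *There is a monotone renaming of cost $O(\log(\ell/\eta))$ with main names $[n]$ and at most $D^{O(1)}$ overflow names. At most $\eta n$ elements receive overflow names.*

At cost $O(\log\log D)$ we can therefore number a set of polylogarithmic size. At the same cost we can place all but a $1/\mathrm{polylog}(D)$ fraction of a large set. To place every element by these lemmas, however, we need $\eta<1/n$, and the cost bound grows to $O(\log n+\log\ell)$.

## 4 Intuition for the New Scheme

Suppose that each element has a list of polylogarithmically many cells and settles in the first one that accepts it. A cell cannot remember which elements arrived first. If it keeps its least elements, a newcomer can displace one of them. That element can displace another in the next cell, and so on. A larger capacity does not prevent this, because a full cell still evicts one element for each one it accepts.

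Now suppose that demands are divisible, and that a crowded cell with total demand $N$ serves a fraction proportional to $N^{-1/3}$ of each demand. A unit of service for a newcomer then takes only about $1/3$ of a unit from the others, so displacement decays geometrically. Once the served fraction is small compared with the reciprocal of the list length, the cell can stop serving altogether. Its capacity therefore needs only a polylogarithmic safety factor.

Two steps turn this into a worst-case bound. First, we collect elements into groups of polylogarithmic size, so that a group has a divisible demand. Second, we must keep many cells from crossing rounding thresholds at the same moment. For this we split demand into *control tokens* and *data tokens*. Only data tokens receive space, and only control tokens make a cell less generous. We arrange that each new token either changes the space given out by a cell or sends one token onward, but never both.

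## 5 The New Scheme

This section constructs a renaming for sets of size at most $n\le D$, with $n\ell^{O(1)}$ names and no overflow. We use the parameters

$$K=(2\ell+3)(\ell+4),\quad Q=2K,\quad m=2K^2,\quad b=\lceil\log m\rceil,\quad A=8(\ell+2)16^b m .$$

Thus $b=O(\log\ell)$ and $A=\ell^{O(1)}$.

### 5.1 Forming Groups

View $[D]$ as leaves of a complete binary tree of height $\ell$. Each element of $S$ starts at its leaf with the *label* $\emptyset$ and climbs toward the root. Labels are subsets of $[\ell]$.

A *collision* occurs at a node $v$ when the same label $\mu$ arrives from both children. Let $h$ be the height of $v$.

- If $|\mu|<2b$, the element from the right child continues with label $\mu\cup\{h\}$.
- If $|\mu|=2b$, the element from the right child stops and takes the name $(v,\mu)$.

All other elements continue with their labels unchanged. An element that leaves the root with label $\mu$ takes the name $(*,\mu)$. This procedure is a truncated form of the shifting used in proofs of the Sauer–Shelah lemma; see [2].

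Let $P$ be the set of pairs $(v,\pi)$, where $v$ is a node or $*$ and $\pi\subseteq[\ell]$. Then $|P|=2^{2\ell+1}$. Call $(v,\pi)$ a *prefix* of $(v,\mu)$ if $\pi$ consists of the $|\pi|$ smallest members of $\mu$. Let $s(p)$ be the number of names in use that have prefix $p$, and put $m_i=4^im$.

Each $p=(v,\pi)$ *claims* some of these $s(p)$ names and has a *credit* $\kappa(p)$.

- If $\pi=\emptyset$, it claims all of them. Its credit is the number of collisions at $v$ on labels of size $b$, capped at $m$. For $v=*$, the credit is $m$.
- If $|\pi|=i\ge1$, it claims the first $\min\{s(p),\,2(s(p)-m_i)^+\}$ of them in a fixed order. Its credit is $\min\{m,\,(s(p)-m_i+m)^+\}$.

Each name joins the group $G_p$ of the longest prefix $p$ that claims it. The *weight* of $p$ is

$$w_p=|G_p|+\kappa(p).$$

The credit will cover the rounding losses of the group.

### 5.2 The Gate

Every cell applies the same rule, which we call the gate. Its input is a demand vector $x\in\mathbb Z_{\ge0}^P$. Define thresholds $t_Q<\dots<t_0$ by

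$$t_Q=A,\qquad u_j=\lceil t_j/j\rceil,\qquad t_{j-1}=t_j+2u_j\qquad(j=Q,\dots,1).$$

Group $p$ has tokens $(p,1),\dots,(p,x_p)$. Cut them into consecutive *cycles* of $4Q$ tokens, the last of which may be incomplete. Within a cycle, tokens $4j-3,4j-2,4j-1$ are *control tokens of class $j$*, and token $4j$ is the *data token of class $j$*. Fix a total order on all possible tokens.

Sort the control tokens of all groups by increasing class, breaking ties by the fixed order. A control token of class $j$ in position $i$ is *held* if $i\le t_{j-1}$, and is *passed* otherwise. The thresholds decrease with the class, so the held tokens form an initial segment. Let $T$ be its length.

The data tokens of class $j$, taken in the fixed order, are treated as follows.

| Value of $T$ | Granted | Passed |
|---|---|---|
| $T\le t_j+u_j$ | the first $t_j+u_j-T$ | none |
| $T>t_j+u_j$ | none | all but the first $(t_{j-1}-T)^+$ |

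Here "the first $r$" means all of them if there are fewer than $r$. The gate returns two vectors $g$ and $f$. They count the granted and the passed tokens of each group.

### 5.3 From Grants to Slots

There are $K$ levels, each with $M=2048n$ cells. At level $i$, group $p$ uses cell $h_i(p)$, where the functions $h_i:P\to[M]$ are fixed in Lemma 6.

The initial demand is $x^1=8w$. At level $i$, each cell applies the gate to the entries of $x^i$ belonging to its groups. Let $g^i_p$ be the number of tokens granted to $p$, and let $x^{i+1}_p$ be the number passed. Only this count goes to the next level, where the tokens are numbered afresh.

A *ticket* is a triple $(p,i,a)$ with $1\le a\le g^i_p$. It belongs to group $p$ and to cell $(i,h_i(p))$. We use Lemma 2 to number three kinds of sets:

1. the names in each group;
2. the tickets of each group;
3. the tickets of each cell.

The element whose name has number $j$ in $G_p$ takes ticket number $j$ of group $p$. Its *slot* is the cell of that ticket, together with the number of the ticket in that cell. Every step depends only on $S$.

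## 6 Cost Analysis of the New Scheme

The analysis rests on three lemmas, one for each part of the construction.

**Lemma 4.** *Distinct elements receive distinct names in Section 5.1. Every $p$ has $8w_p\le A$, every nonempty group has $\kappa(p)=m$, and at most $8n$ weights are positive. Adding an element to $S$*

- *changes the names of at most $2b+1$ old elements;*
- *adds one name to the set of names in use and removes none;*
- *changes the group of at most two old names;*
- *changes $w$ by at most $7$ in the norm $\|\cdot\|_1$.*

**Lemma 5.** *The gate has the following properties.*

*(i) For every $p$, we have $f_p+g_p\le x_p$ and $f_p+4g_p\ge(1-1/Q)x_p-4Q$.*

*(ii) $\|g\|_1\le t_0\le A\binom{Q+4}{4}$.*

*(iii) If $\|x\|_1\le A$, then $f=0$.*

*(iv) Suppose one entry of $x$ increases by 1. Then either $g$ is unchanged and $f$ increases by a unit vector, or $f$ is unchanged and $g$ changes by at most 2 in $\|\cdot\|_1$.*

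**Lemma 6.** *The functions $h_1,\dots,h_K$ can be chosen so that $x^{K+1}=0$ whenever $x^1$ has at most $8n$ positive entries, each at most $A$.*

Together they give a renaming with no overflow.

**Theorem 2.** *For $1\le n\le D$, the subsets of $[D]$ of size at most $n$ have a renaming into $n\ell^{O(1)}$ slots with cost $O(\log\ell)$.*

*Proof.* We first check that there are enough tickets. By Lemmas 4 and 6, $x^{K+1}=0$. Summing Lemma 5(i) over the levels, and using $x^i_p\le x^1_p$, gives

$$4\sum_{i=1}^K g^i_p\ \ge\ x^1_p-K\left(\frac{x^1_p}{Q}+4Q\right)=4w_p-4m .$$

A nonempty group has $w_p=|G_p|+m$, so it has at least $|G_p|$ tickets. The map from elements to slots is therefore defined and injective. By Lemma 5(ii), it needs at most $KMt_0=n\ell^{O(1)}$ slots.

Next, increase one entry of $x^1$ by 1. This affects one cell of the first level. By Lemma 5(iv), either its grants change and nothing changes at later levels, or its grants stay the same and one entry of $x^2$ increases by 1. By induction, at most two tickets are created or removed over all $K$ levels. The same holds for a decrease.

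Now add an element to $S$. By Lemma 4, $x^1$ changes by at most 56 in $\|\cdot\|_1$, so at most 112 tickets are created or removed. The groups undergo at most five insertions and deletions.

Each set numbered in Section 5.3 has size $\ell^{O(1)}$ and lies in a universe of size $2^{O(\ell)}$. Perform the deletions first, so that the size bounds hold throughout. Lemma 2 shows that $O(\log\ell)$ entries change in all the numberings together.

An old element keeps its slot unless its name changes or one of the three numbering entries it uses changes. Each entry is used by at most one element. Hence at most $2b+1+O(\log\ell)=O(\log\ell)$ old elements move. ∎

**Proof of Theorem 1.** Choose $\Lambda=\ell^{O(1)}$ so that Theorem 2 places any set of at most $n'$ items into $n'\Lambda$ slots, whether the items come from $[D]$ or from the overflow names of Lemma 3. Put $\eta=\varepsilon/(2\Lambda)$. Lemma 3 then has cost

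$$c=O\!\left(\log\tfrac1\varepsilon+\log\log D\right).$$

(a) Let $n=\lfloor(1-\varepsilon)k\rfloor$, which we may assume is positive. Apply Lemma 3, using the first $n$ bins as main names. Apply Theorem 2 to the at most $\lfloor\eta n\rfloor$ overflow names in use. They need at most $\eta n\Lambda\le\varepsilon k\le k-n$ further bins. The first renaming is monotone, so the costs add. Each moved element changes at most two bins.

(b) Let $n=\lceil(1+\varepsilon)k\rceil\le2k$. We may assume $n\le D$. Apply Lemma 3 to the $n$ smallest elements of $S$. Regard positions $1,\dots,k$ as the bins and positions $k+1,\dots,n$ as spare.

Let $Z\subseteq[n]$ be the set of all empty positions, including the spare ones. Its size equals the number of overflow elements, so $|Z|\le\eta n$. Since $\eta n\Lambda\le\varepsilon k\le n-k$, Theorem 2 gives an injection

$$\psi_Z:Z\to\{k+1,\dots,n\}.$$

For each bin $j\le k$, follow the path $j,\psi_Z(j),\psi_Z(\psi_Z(j)),\dots$ to its first position outside $Z$. Fill bin $j$ with the element at that position. This is the cycle-walking idea [4]. The map $\psi_Z$ is injective and no starting point is in its image. The $k$ paths are therefore finite and disjoint, and the bins receive distinct elements.

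Adding an element to $S$ changes its $n$ smallest elements by at most one deletion and one insertion. So $O(c)$ positions change their contents. By monotonicity, $Z$ changes by at most one deletion and one insertion, and so $O(\log\ell)$ values of $\psi_Z$ change. A bin can change only if its old path contains a position whose contents or $\psi$-value changed. Since the paths are disjoint, $O(c)$ bins change. ∎

## 7 Consequences and Optimality

### 7.1 Resemblance for All Sparse Pairs

For a sketch $\mathcal H(S)\in S^k$, the usual collision estimator is

$$\hat R=\frac1k\sum_{j=1}^k\mathbf 1\{\mathcal H_j(S_1)=\mathcal H_j(S_2)\}.$$

**Theorem 3.** *For $2\le k\le D$, there is a deterministic sketch $\mathcal H$ such that all nonempty sets $S_1,S_2$ of size at most $k/2$ satisfy*

$$\frac{1-R}{12}\ \le\ 1-\hat R\ \le\ O(\log\log D)\,(1-R).$$

*Proof.* Let $S^{(N)}$ consist of the first $N$ pairs in the lexicographic order of $\{1,2,\dots\}\times S$. We regard $(i,y)$ as a copy of $y$. Put $n=\lfloor k/2\rfloor$, and use Theorem 1 with $\varepsilon=1/2$ on the universe $[2k]\times[D]$. Apply rule (a) to $S^{(n)}$ and rule (b) to $S^{(2k)}$. Read $\mathcal H_j(S)$ from bin $j$ of the first table if that bin is occupied, and from the second table otherwise.

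Let $U=S_1\cup S_2$. Each copy of a common element that lies in $U^{(N)}$ also lies in both $S_1^{(N)}$ and $S_2^{(N)}$. For $N\le2k$, this gives

$$|S_1^{(N)}\setminus S_2^{(N)}|\le|S_1\triangle S_2|\,\lceil N/|U|\rceil\le3k(1-R).$$

Theorem 1 and the triangle inequality give the upper bound.

For the lower bound, assume $|S_1|\ge|S_2|$. Then $|S_1\setminus S_2|\ge|U|(1-R)/2$. Each element of $S_1\setminus S_2$ occupies at least $\lfloor n/|S_1|\rfloor\ge n/(2|U|)$ bins, and none of these bins can match. There are therefore at least $n(1-R)/4\ge k(1-R)/12$ mismatches. ∎

### 7.2 When the Bins Also Change

**Theorem 4.** *Fix $n\ge1$ and $0<\varepsilon\le1/2$. There is a deterministic choice of an injection $X\to Y$, for all $X,Y\subseteq[D]$ with $|X|\le n$ and $|Y|\ge(1+\varepsilon)n$, such that adding an element to either set changes $O(\log\frac1\varepsilon+\log\log D)$ values.*

*Proof.* If $\varepsilon n<8$, number $X$ and the $n$ smallest elements of $Y$ by Lemma 2, and match equal numbers. Otherwise let $k=n+\lceil\varepsilon n/4\rceil$. Then $n\le(1-\varepsilon/8)k$ and $(1+\varepsilon/8)k\le(1+\varepsilon)n$. Store $X$ by Theorem 1(a), fill the same $k$ bins from $Y$ by Theorem 1(b), and match elements that share a bin. ∎

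Taking $Y$ to be the units of capacity of the live servers gives a deterministic bound on reassignments for consistent hashing with bounded loads [13], in the case of fixed capacities and at most $n$ clients.

### 7.3 Why Is $\log\frac1\varepsilon$ Necessary?

For part (a), an $\Omega(\log\frac1\varepsilon)$ bound is due to [12]. The following short argument covers both parts.

**Theorem 5.** *Let $D\ge2n$ and $\Delta=|n-k|$. Suppose a possibly randomized rule places exactly $\min(n,k)$ distinct elements of each $n$-set in $k$ bins, leaving any other bins empty. Replacing a random element of a random $n$-set by a random outside element changes at least $\frac18\lfloor\log\frac{n}{4\Delta+1}\rfloor$ bins in expectation.*

*Proof.* By averaging, we may fix the randomness of the rule. Let $\delta(s)$ be the mean Hamming distance between tables when $s$ random elements are replaced.

For $2s\le n$, choose a random $n$-set $S$. Choose random disjoint $s$-sets $Y,Y'$ inside $S$, and random disjoint $s$-sets $X,X'$ outside $S$. Let $\alpha,\beta,\beta',\gamma$ be the tables of

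$$S,\qquad(S\setminus Y)\cup X,\qquad(S\setminus Y)\cup X',\qquad(S\setminus(Y\cup Y'))\cup X\cup X'.$$

Let $G$ be the set of bins occupied in all of $\alpha,\beta,\beta'$. Then $n-|G|\le2\Delta$. Put

$$V=\{j\in G:\alpha_j\notin\{\beta_j,\beta'_j\}\},\qquad W=\{j\in V:\beta_j=\beta'_j\}.$$

The set $\beta(W)$ lies in $S\setminus Y$, so $Y\cup\beta(W)$ consists of $s+|W|$ elements of $S$. All but $2\Delta$ of them lie in $\alpha(G)$. Each of those has left its $\alpha$-bin in both $\beta$ and $\beta'$, so it lies in $\alpha(V)$. Hence $|V\setminus W|\ge s-2\Delta$.

In a bin of $V\setminus W$, the tables $\alpha,\beta,\beta'$ hold three different elements. That bin changes twice along at least one of the routes $\alpha\to\beta\to\gamma$ and $\alpha\to\beta'\to\gamma$. Adding the two triangle inequalities and taking expectations gives

$$4\delta(s)\ge2\delta(2s)+s-2\Delta.$$

For $s\ge4\Delta$, it follows that $\delta(s)/s\ge\delta(2s)/(2s)+1/8$. Start at $s=4\Delta+1$, where $\delta(1)\ge\delta(s)/s$, and double $s$ for as long as $2s\le n$. If $4\Delta+1>n$, the statement is trivial. ∎

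Apply this with $n=\lfloor(1-\varepsilon)k\rfloor$ or $n=\lceil(1+\varepsilon)k\rceil$. For $D\ge4k$ and $1/k\le\varepsilon\le1/\log D$, both problems in Theorem 1 then have optimal cost $\Theta(\log\frac1\varepsilon)$, with or without randomness.

## 8 Conclusion

With an $\varepsilon$ fraction of slack, samples can be aligned without repetition and for all sets at once, at a cost of $O(\log\frac1\varepsilon+\log\log D)$ changed bins per update. Randomness therefore saves at most a constant factor and an additive $O(\log\log D)$ in history-independent allocation.

Two questions remain. We do not know whether the $\log\log D$ term is necessary for constant $\varepsilon$ and polynomial $D$. Our construction also uses non-explicit hash functions and large constants, so it remains to find a scheme with the same guarantee that is as fast as ordinary densification.

## A Proofs

### A.1 Proof of Lemma 1

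We first construct one *stage*, for a universe $[U]$. Let $B=\lceil16\sqrt{nU}\rceil$, and choose five random functions from $[U]$ into five disjoint tables of $B$ bins each.

Fix a set of size $s\le n$ and reveal its $5s$ hash values one at a time. Each repeats an earlier value with conditional probability at most $s/B$. If the set hits fewer than $3s$ bins, there are at least $2s$ repeats. The probability that this happens for some set is at most

$$\sum_{s=1}^n\left(\frac{eU}{s}\right)^s2^{5s}\left(\frac sB\right)^{2s}\le\sum_{s\ge1}\left(\frac e8\right)^s<1.$$

Fix functions for which every set of size $s\le n$ hits at least $3s$ bins.

The stage consists of five rounds of one permutation hashing. Each round acts on the elements that have not yet won a bin. The stage is monotone and has cost at most 10. Say that an element *succeeds* if it wins a bin, and *fails* otherwise. Every bin hit by a failing element has a winner, so there are at least three successes per failure. Thus at most a quarter of the elements fail. Successful elements have names in a universe of size $5B\le85\sqrt{nU}$.

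Put $U_0=D$, $U_{i+1}=5\lceil16\sqrt{nU_i}\rceil$ and $I=\lceil\log\ell\rceil$. By induction, $U_i\le85^2nD^{2^{-i}}$ and $U_i\le85^2D$. In particular, $U_I=O(n)$. Let $F=I+\lceil\log(1/\eta)\rceil$.

Each element carries its current name and the word recording its successes and failures. If a word has $i<I$ successes and fewer than $F$ failures, the names with that word enter their own copy of the stage for $[U_i]$. An element stops at $I$ successes, with a main name, or at $F$ failures, with an overflow name. The final name includes the word.

This process consists of at most $I+F$ parallel rounds in series. It is therefore monotone, with cost $O(I+F)$. There are at most $2^{I+F}=(\ell/\eta)^{O(1)}$ final words, which gives the stated numbers of names. A word with $F$ failures is carried by at most $4^{-F}n$ elements. The overflow is therefore at most $2^{I-F}n\le\eta n$. ∎

### A.2 Proof of Lemma 2

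Apply Lemma 1 with $\eta=1/(2n)$, so that no element overflows. Then compact the $(2n\ell)^{O(1)}$ main names. ∎

### A.3 Proof of Lemma 3

Apply Lemma 1 with $\eta/2$. Its main names fit in $[\rho n]$ for an integer $\rho=(\ell/\eta)^{O(1)}$. Choose an integer $z=(\ell/\eta)^{O(1)}$ with

$$z>8\eta^{-2}\ln(4\rho z+2).$$

If $n<4z/\eta$, Lemma 2 already gives the result. So assume $z\le\eta n/4$, which also gives $1/\eta\le D$.

We now sort, redistribute and sort again, in the manner of [10]. Split the main names into $\nu=\lfloor n/z\rfloor$ blocks of $B=2\rho z$ positions, padding as needed, and compact each block. Block $p$ then occupies positions $1,\dots,v_p$, where $\sum_pv_p\le n$. Using fixed permutations $\sigma_1,\dots,\sigma_B$ of $[\nu]$, move position $a$ of block $p$ to position $a$ of block $\sigma_a(p)$. Compact each block again. The first $z$ positions of each block are main names, at most $n$ in total. The other positions are overflow names.

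Choose the permutations independently at random. Fix a vector $v$ and a set $J$ of blocks. The number of elements moved into $J$ is a sum of independent hypergeometric variables, with total sample size at most $n$ and mean at most $n|J|/\nu$. The moment generating function of each is at most that of the corresponding binomial variable [8, Theorem 4]. By Hoeffding's bound, the sum exceeds $n|J|/\nu+\eta n/4$ with probability at most $e^{-\eta^2n/8}$.

There are at most $(2B+2)^\nu<e^{\eta^2n/8}$ pairs $(v,J)$. Hence some choice of permutations works for all of them. Take $J$ to be the set of blocks that receive more than $z$ elements. The new overflow is at most

$$(n/\nu-z)|J|+\eta n/4\ \le\ n-\nu z+\eta n/4\ \le\ \eta n/2.$$

The total overflow is thus at most $\eta n$. All the steps are monotone, and the added cost is $O(\log B)=O(\log(\ell/\eta))$. Since $1/\eta\le D$, there are $D^{O(1)}$ overflow names. ∎

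### A.4 Proof of Lemma 4

*Labels.* If the label families $F_0$ and $F_1$ arrive at a node of height $h$, the family leaving it is

$$F_0\cup F_1\cup\{\mu\cup\{h\}:\mu\in F_0\cap F_1,\ |\mu|<2b\}.$$

The number $h$ occurs in no arriving label, so the elements leaving the node have distinct labels. The final names are therefore distinct. By induction, each family is closed under taking subsets.

*Credit.* Suppose a name $(v,\mu)$ with $v\ne*$ is in use. Then $|\mu|=2b$, and every subset of $\mu$ also collides at $v$. There are thus at least $\binom{2b}{b}\ge2^b\ge m$ collisions on labels of size $b$. So a nonempty group $(v,\emptyset)$ has credit $m$. A nonempty group $p$ of length $i\ge1$ has $s(p)>m_i$, so it also has credit $m$.

*Size.* A prefix of length $i\ge1$ leaves at most $m_i$ of its names unclaimed. A name in $G_p$ either equals $p$ or is left unclaimed by one of the at most $\ell$ prefixes that extend $p$ by one member. Hence

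$$w_p\le1+\ell m_{2b}+m\le A/8.$$

*Changes of name.* Add an element to $S$ and follow the path upward from its leaf. The family at the leaf gains the label $\emptyset$. Suppose that one family arriving at a node gains a single label $\mu$. There are three cases.

- The other family does not contain $\mu$. Then the outgoing family gains just $\mu$.
- There is a new collision with $|\mu|<2b$. Then the outgoing family gains just $\mu\cup\{h\}$.
- There is a new collision with $|\mu|=2b$. Then one name is created, and no family above changes.

So exactly one name is added, and there is at most one new collision for each label size $0,\dots,2b$. A new collision alters the treatment of at most one old arrival, namely the label $\mu$ from the right child. An old element whose old route avoids these arrivals keeps its route and its name. Thus at most $2b+1$ old elements change their names. The credits of the prefixes $(v,\emptyset)$ change by at most 1 in total.

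*Changes of group.* Only the prefixes of the new name have their counts increased. Consider such a prefix, of length $i\ge1$. Its credit and its claims on old names can change only if its old count lies in $[m_i-m,\,2m_i)$.

These intervals are disjoint and increase with $i$, whereas the counts of the prefixes of one name do not increase with $i$. So at most one prefix is affected. Its credit grows by at most 1. The number of names it claims grows by 0, 1 or 2, so its claim changes for at most two old names.

The weights therefore change by at most 1 for the new name, 4 for the regrouped names, and 2 for the credits. Finally, the empty set has one positive weight, so every $S$ has at most $7n+1\le8n$. ∎

### A.5 Proof of Lemma 5

Let $d_j$ be the number of data tokens of class $j$. We first show that

$$T<t_{j-1}\quad\Longrightarrow\quad d_j\le u_j. \tag{1}$$

If $T<t_{j-1}$, the first passed control token, if there is one, has position $T+1\le t_{j-1}$. Its class must therefore exceed $j$, and all control tokens of classes $1,\dots,j$ are held. Each data token of class $j$ is preceded by $3j$ such tokens in its own cycle. Hence

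$$3j\,d_j\le T<t_j+2u_j\le(j+2)u_j\le3j\,u_j,$$

which proves (1).

By (1), all data tokens of class $j$ are granted when $T\le t_j$. By definition, they are all passed when $T\ge t_{j-1}$.

(i) No token is both granted and passed, so $f_p+g_p\le x_p$. Let $J$ be the number of classes $j\in[Q]$ with $T\le t_j$. All data tokens of classes $1,\dots,J$ are granted.

For $j\ge J+2$ we have $T>t_{j-1}$, so the data tokens of class $j$ are passed. The control token in position $T$, if there is one, is held. Its class is thus at most $J+1$, and so the control tokens of classes $j\ge J+2$ are passed too.

Each complete cycle of group $p$ therefore contributes at least $4J+4(Q-J-1)=4Q-4$ to $4g_p+f_p$. There are at least $x_p/(4Q)-1$ complete cycles, and the inequality follows.

(ii) If class $j$ has a granted token, then $T<t_{j-1}$. By (1), $\|g\|_1\le\sum_ju_j\le t_0$. Since $t_j\ge A\ge j$, we have $u_j\le2t_j/j$. Hence

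$$t_0\le A\prod_{j=1}^Q\left(1+\frac4j\right)=A\binom{Q+4}{4}.$$

(iii) If $\|x\|_1\le A=t_Q$, every control token is held and every data token is granted.

(iv) Increasing an entry of $x$ adds one token. The old tokens keep their types and classes.

**Case 1:** The new token is a data token of class $j$. Then $T$ is unchanged, and only the data tokens of class $j$ are affected. If $T\le t_j+u_j$, none of them is passed, and the granted set gains at most one token and loses at most one. Otherwise none is granted, and the passed set gains at most one token and loses none.

**Case 2:** The new token is a control token. Let $T'$ be the new number of held control tokens. Inserting a token into the sorted list cannot increase the class in any position, so $T'\ge T$. If the new list has a position $T+2$, its class is at least that of the old position $T+1$, which was passed. So $T'\le T+1$.

If $T'=T$, no data token is affected. The passed control tokens are all but the first $T$ of a list that has grown by one. This set gains one token and loses none.

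If $T'=T+1$, the new token is among the first $T+1$, since otherwise position $T+1$ would contain the same passed token as before. The set of passed control tokens is therefore unchanged. Classes with $T+1\le t_j$ remain fully granted, and classes with $T\ge t_{j-1}$ remain fully passed. At most one class is left, the one with $t_j\le T<t_{j-1}$.

- If $T+1\le t_j+u_j$, it passes nothing before or after the change, and it loses at most one granted token.
- If $T\ge t_j+u_j$, it has no granted token before or after the change. Before the change it passes all but its first $t_{j-1}-T$ tokens. At $T=t_j+u_j$ this description is valid because $d_j\le u_j$ by (1). Its passed set thus gains at most one token and loses none.

In every case, one of the two alternatives in (iv) holds. ∎

### A.6 Proof of Lemma 6

Fix $X\subseteq P$ of size $s\le8n$, and reveal the values of a random function $P\to[M]$ on $X$ one at a time. The probability of at least $s/4$ repeats is at most $2^s(s/M)^{s/4}\le2^{-s}$. With fewer than $s/4$ repeats, fewer than $s/2$ members of $X$ share a cell with another member.

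Take $2\ell+3$ independent functions. Since

$$\sum_{s\ge1}|P|^s\,2^{-s(2\ell+3)}=\sum_{s\ge1}4^{-s}<1,$$

we can fix them so that, for every such nonempty $X$, one of them isolates more than half of $X$. Let $h_1,\dots,h_K$ be this list repeated $\ell+4$ times.

By Lemma 5(i), demands never increase from one level to the next. By Lemma 5(iii), a group that is the only one with positive demand in its cell passes nothing. Each repetition of the list therefore at least halves the number of positive demands. This number starts at no more than $8n\le2^{\ell+3}$, so it ends at zero. ∎
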